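\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}

\def\E{\mathbf{E}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\ccM{{\cal M}}
\def\ccT{{\cal T}}
\def\va{\varepsilon}
\def\ls{\leqslant}
\def\gs{\geqslant}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf A majorizing measure criterion for superconcentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a Gaussian process on a finite set, with any mean and with variances at most one, we bound the variance
of the maximum from both sides in terms of the covariance and the distribution $\mu$ of the argument maximum.
The bounds do not depend on the size of the index set. They are not of the same order, but they vanish together:
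the variance is small if and only if the $\mu$-average of the covariance and one explicit majorizing measure
integral of $\mu$ are small. This follows from a theorem on optimal transport: the Brenier map from the Gaussian
measure to a law of unit variance is noise sensitive if and only if that law is nearly uncorrelated with Gaussian
vectors under every coupling. We also characterize the families of finite subsets of Euclidean unit balls whose
maxima, for all means, can be approximated by functions of boundedly many Gaussian coordinates.
\end{abstract}

\section{Introduction}\label{sect1}

Let $T$ be a finite subset of the unit ball of $\R^n$, let $g$ be a standard Gaussian vector and let
$$
X(t)=\la t,g\ra+m(t),\qquad t\in T,
$$
where $m:T\to\R$ is arbitrary. Every finite Gaussian family with variances at most one, in which no two variables
differ by a constant, has this form. The covariance is $C(s,t)=\la s,t\ra$ and the canonical distance is $d(s,t)=|s-t|$.
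Almost surely $X$ attains its maximum at a single point $\tau$, the argument maximum.
We write $w(T)=\E\max_{t\in T}\la t,g\ra$. The letter $K$ stands for universal constants, not always the same.
For matrices and tensors $\|\cdot\|$ is the Hilbert--Schmidt norm, and $\|\cdot\|_{op}$ is the operator norm.
\smallskip

\noindent
For a pseudometric $\rho$ and probability measures $\mu,\nu$ on $T$ put
$$
\ccM_\rho(\mu,\nu)=\int_T\int_0^\infty\sqrt{\log_2\frac{1}{\mu(B_\rho(t,\va))}}\,d\va\,\nu(dt).
$$
The mean of the maximum is described by the theorem of Fernique \cite{Fer} and Talagrand \cite{Tal87}, which we quote
in the form given by Bednorz \cite{Bed}.

\begin{theo}[Fernique, Talagrand]\label{mmt}
For every finite $T\subset\R^n$
$$
K^{-1}\sup_\mu\ccM_d(\mu,\mu)\ls w(T)\ls K\inf_\mu\max_{t\in T}\ccM_d(\mu,\delta_t).
$$
\end{theo}

The thesis of \cite{Bed} is that the regularity of a process can be read from the distribution $\mu$ of $\tau$.
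In particular, when $m=0$, the number $\E\max X$ is comparable with $\ccM_d(\mu,\mu)$ for this one measure.
We show that the same functional of the same measure, computed for a different distance, decides whether the maximum fluctuates.
\smallskip

\noindent
The Poincar\'e inequality gives $\Var\max X\ls1$. A sequence of processes, scaled so that the largest variance is one,
is \emph{superconcentrated} if $\Var\max X\to0$. Chatterjee \cite{Cha1,Cha2} proved that this is equivalent to chaos,
that is, to the instability of $\tau$ under a small resampling of $g$. He also related it to the existence of many
nearly orthogonal peaks. Ding, Eldan and Zhai \cite{DEZ} strengthened the latter result, and asked for explicit conditions
under which Gaussian concentration can be improved. The usual sufficient conditions come from hypercontractivity
and Talagrand's $L_1$--$L_2$ inequality \cite{Tal94}. They need a decay of correlations \cite{Cha2,Tan} or a good
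system of coordinates \cite{Tik,PV}. Moreover, as explained in \cite{PV}, the problem is an isometric one: the variance of
a norm of $g$ can change completely when the norm is replaced by an equivalent one.
\smallskip

\noindent
The distance we need compares two points through their covariances with an independent copy of the argument maximum:
$$
\rho_\mu(s,t)=\Big(\int_T\big(C(s,u)-C(t,u)\big)^2\mu(du)\Big)^{1/2}.
$$
Our main result assumes no symmetry and no condition on the correlations.

\begin{theo}\label{main}
Let $X$ be as above, let $\mu$ be the distribution of its argument maximum, and put
$\bar C=\iint C(s,t)\,\mu(ds)\mu(dt)$ and $\ccM=\ccM_{\rho_\mu}(\mu,\mu)$. Then
$$
\bar C+\exp(-K\ccM^{-6})\ls\Var\max_{t\in T}X(t)\ls\bar C+\frac{K}{\log(2+\ccM^{-1})},
$$
where the terms containing $\ccM$ are read as $0$ if $\ccM=0$. Hence, along any sequence of such processes,
$\Var\max X\to0$ if and only if $\bar C\to0$ and $\ccM\to0$.
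\end{theo}

The term $\bar C$ is the variance of the best linear approximation of the maximum, which is studied in \cite{LM}.
Here are three examples with $m=0$. For $T=\{\pm n^{-1/2}\}^n$ we have $\rho_\mu=d/\sqrt n$, and both $\ccM$ and the
variance are of order one. For the Sherrington--Kirkpatrick model on $n$ spins $\rho_\mu=d/\binom n2^{1/2}$, and
$\ccM\ls K/\sqrt n$. For $n$ independent variables $\ccM=(2n^{-1}\log_2n)^{1/2}$ and the variance is of order $1/\log n$,
so the upper bound is of optimal order. We do not know whether the exponential in the lower bound can be replaced by a power.
\smallskip

\noindent
Theorem \ref{main} is deduced in Section \ref{sect5} from a statement about convex functions. Let $f:\R^n\to\R$ be convex with
$\E|\nabla f(g)|^2<\infty$. Put $\tau=\nabla f(g)$, let $\mu$ be the law of $\tau$, and set
$$
\sigma^2=\E|\tau-\E\tau|^2,\qquad V=\Var f(g)-|\E\tau|^2,\qquad H=\E\,\tau\otimes g.
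$$
If $f(g)=\max X$, then $\tau$ is the argument maximum. By Brenier's theorem \cite{Bre} every $\mu$ with a finite second
moment arises from exactly one $f$, up to an additive constant. So $V$ is in principle a function $V(\mu)$ of $\mu$, and the task is
to estimate it without solving the transport problem. Define
$$
\kappa=\kappa(\mu)=\sup\|\E\,\tau\otimes g'\|,
$$
where the supremum runs over all couplings of $\tau$ with a standard Gaussian vector $g'$ in $\R^n$. By linear regression,
$\sigma^2-\kappa^2$ is the squared Wasserstein distance $W_2^2$ from $\mu$ to the set of all Gaussian laws.

\begin{theo}\label{transport}
For every convex $f$ with $0<\sigma<\infty$ we have $0<\kappa\ls\sigma$ and
$$
\exp(-K\sigma^2/\kappa^2)\ls\frac{V}{\sigma^2}\ls\frac{K}{\log(2\sigma/\kappa)}.
$$
\end{theo}

By Chatterjee's argument, recalled in Section \ref{sect2}, $V/\sigma^2\to0$ means that the maps $\nabla f$ are noise sensitive.
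Thus Brenier maps are noise sensitive exactly when no Gaussian law approximates the target appreciably better than a point mass does.
\smallskip

\noindent
The upper bound is proved in Section \ref{sect3}. The difficulty in the lower bound is that a Gaussian vector $g'$ correlated with
$\tau$ may be an arbitrarily irregular function of $g$. In Section \ref{sect4} we show that its existence still forces $\tau$ to be
correlated with $g$ itself, in the same directions. This is the central step of the paper.

\begin{theo}\label{direction}
Let $f$ be convex with $\E|\nabla f(g)|^2<\infty$, and let $g'$ be a standard Gaussian vector in $\R^n$ coupled with $g$ in any way.
Then for every positive semidefinite matrix $A$ and every integer $N\gs1$
$$
\E\la A\tau,g'\ra\ls2^{N+2}\,\E\la A\tau,g\ra+\frac{5\sigma\|A\|}{\sqrt N}.
$$
\end{theo}

The measure $\mu$ is seldom known explicitly. If all means $m$ are allowed it disappears from the problem, and a purely geometric
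answer becomes possible. De, Nadimpalli, O'Donnell and Servedio \cite{DNOS} showed that a bound on $w(T)$ makes the maximum close to a function of
boundedly many linear functionals of $g$. In Section \ref{sect6} we find the exact condition for this property. Note that for $\|A\|\ls1$ the set $AT$ lies
in a Hilbert--Schmidt ellipsoid, so $w(AT)\ls1$.

\begin{theo}\label{junta}
Let $\ccT$ be a family of finite sets, each contained in the unit ball of some $\R^n$, and let
$$
h(\delta)=\sup\{w(AT):\;T\in\ccT,\;\|A\|\ls1,\;\|A\|_{op}\ls\delta\}.
$$
The following conditions are equivalent.
\begin{enumerate}
\item[(i)] $h(\delta)\to0$ as $\delta\to0$.
\item[(ii)] For every $\va>0$ there is $k$ such that for each $T\in\ccT$ and each $m:T\to\R$ some orthogonal projection
$P$ of rank at most $k$ satisfies $\E\Var(\max X\,|\,Pg)\ls\va$.
\end{enumerate}
\end{theo}

Condition (i) holds when the widths $w(T)$ are bounded, but it is much weaker. For instance, fix $p\in(1,2)$ with conjugate exponent $q$.
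The finite subsets of the unit balls of the spaces $\ell_p^n$ have unbounded widths, while
$w(AT)\ls\E|A^{\top}g|_q\ls\sqrt q\,\delta^{1-2/q}$.
In Section \ref{sect7} we show that the smallness of $V(\mu)$ is preserved by several natural operations on $\mu$.

\section{Gaussian tools}\label{sect2}

Let $v_k$ be the squared $L_2$ norm of the $k$-th Wiener chaos component of $f(g)$. Then
\begin{equation}\label{hermite}
v_1=|\E\tau|^2,\qquad v_2=\tfrac12\|H\|^2,\qquad V=\sum_{k\gs2}v_k,\qquad\sigma^2=\sum_{k\gs2}kv_k.
\end{equation}
If $g_r$ is an $r$-correlated copy of $g$, then $\E\la\nabla f(g)-\E\tau,\nabla f(g_r)-\E\tau\ra=\sum_{k\gs2}kr^{k-1}v_k$.
For $r\in(0,1)$ this is at most $\min(\sigma^2,V/(1-r))$, and its integral over $(0,1)$ is $V$. So it is $o(\sigma^2)$ for each fixed $r\in(0,1)$,
which is what noise sensitivity means, if and only if $V=o(\sigma^2)$.
\smallskip

\noindent
The matrix $H$ is the Hessian at $0$ of $x\mapsto\E f(x+g)$. It is therefore positive semidefinite, and it vanishes only for affine $f$.
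For any coupling, Bessel's inequality shows that $M=\E\,\tau\otimes g'$ satisfies
\begin{equation}\label{bessel}
MM^{\top}\preceq\Cov(\tau)\preceq\E\,\tau\otimes\tau.
\end{equation}
Hence $\|H\|\ls\kappa\ls\sigma$. By applying an orthogonal map to $g'$ we can make $M$ positive semidefinite without changing $\|M\|$.
Couplings with a common marginal can be glued, so $g$ and $g'$ can always be placed on one probability space.
\smallskip

\noindent
We use three known results. The first is Kantorovich duality, see \cite{Vil}. For a probability measure $\nu$ on $\R^n$ let
$F(\nu)=\sup\E\la y,g'\ra$, the supremum over all couplings of $y\sim\nu$ with a standard Gaussian vector. This functional goes back to Fernique.

\begin{lema}\label{kant}
If $\nu$ has finite support $S$, there is $\psi:S\to\R$ such that the maximizer of $\la y,g\ra-\psi(y)$ over $S$ has law $\nu$,
$\E\max_{y\in S}(\la y,g\ra-\psi(y))=0$ and $\int\psi\,d\nu=F(\nu)$.
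\end{lema}

\begin{lema}[see \cite{Tro}]\label{tropp}
If symmetric $p\times p$ matrices satisfy $\sum_kS_k^2\preceq I$, then $\E\tr\exp(R\sum_kg_kS_k)\ls pe^{R^2/2}$ for all $R\in\R$.
\end{lema}

\begin{lema}[F\"ollmer \cite{Fol}, see also \cite{Leh}]\label{follmer}
Let $Y$ be a random vector whose law has finite relative entropy $D$ with respect to the standard Gaussian measure. Let
$B_t=tY+\omega_t$, where $\omega$ is an independent standard Brownian bridge on $[0,1]$, and let
$b_t=\E\big(\frac{Y-B_t}{1-t}\,\big|\,B_s,\,s\ls t\big)$. Then $Y-\int_0^1b_t\,dt$ is standard Gaussian and $\E\int_0^1|b_t|^2dt=2D$.
\end{lema}

\section{The upper bound}\label{sect3}

We need the following auxiliary inequality. It plays the part of the theorems of Talagrand \cite{Tal94} and of Benjamini, Kalai and Schramm \cite{BKS},
with convexity in place of a system of coordinates.

\begin{prop}\label{upper}
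If $f$ is convex and $0<\sigma<\infty$, then $V\ls K\sigma^2/\log(2\sigma/\|H\|)$.
\end{prop}

Hypercontractivity cannot simply be applied to the Hessian. The positive matrix $g\otimes g/n$ has a mean of small norm, and yet it is noise stable.
We must also use the symmetry of the higher derivatives. In the next lemma it matters that the first constant is less than one.
Step 1 of its proof is a matrix version of the level one inequality of \cite{Tal96}. Sorting a symmetric $3$-tensor by spectral scales is a device
also used in stochastic localization, see \cite{Gua}.

\begin{lema}\label{three}
Let $u$ be a smooth convex function whose derivatives of order at most four are square integrable for the standard Gaussian measure. Put
$H=\E\nabla^2u(g)$, $U=\E\nabla^3u(g)$ and $W=\E\nabla^4u(g)$. Then for every $R\gs1$
$$
\|U\|^2\ls0.9\,\|H\|\|W\|+K\big(R^2\|H\|^2+e^{-R^2/2}\,\E\|\nabla^2u(g)\|^2\big).
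$$
\end{lema}

\begin{proof}
By homogeneity we may assume $\|U\|=1$. Choose orthonormal coordinates in which the symmetric matrices $U_i=(U_{ijk})_{j,k}$ are
mutually orthogonal, and let $r_i=\|U_i\|$. Then $\sum_ir_i^2=1$ and, since $U$ is symmetric, $\sum_kU_k^2=\mathrm{diag}(r_i^2)$.

Put $J=200$, $\delta=1/J$ and $\eta=\delta^2$. For some $c\in\{1,\dots,J\}$ the indices with
$r_i\in\bigcup_{l\in\Z}(\eta^{c+lJ+1},\eta^{c+lJ}]$ contribute at most $\delta$ to $\sum r_i^2$. Discard them, together with those with $r_i=0$.
The other indices form blocks
$$
I_l=\{i:\;p_l<r_i\ls q_l\},\qquad p_l=\eta^{c+(l+1)J},\quad q_l=\eta^{c+lJ+1}.
$$
Write $l(i)=l$ for $i\in I_l$, and let $P_l$ be the coordinate projection onto $I_l$. We have
\begin{equation}\label{blocks}
q_{l+j}\ls\eta^jp_l\;\;(j\gs1),\qquad\sum_l|I_l|p_l^2\ls1,\qquad\sum_l|I_l|q_l^2\ls K.
\end{equation}
Let
$$
\alpha=\sum_l\sum_{k=1}^n\|P_lU_kP_l\|^2,\qquad\beta=\sum_{l(i)>\max(l(a),l(k))}U_{aik}^2,
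$$
where the last sum runs over retained indices $a,i,k$. In a triple of retained indices the largest label occurs either once or at least twice.
So $3\beta\ls1$ and
\begin{equation}\label{split}
1\ls3\delta+3\alpha+3\beta.
\end{equation}

\emph{Step 1: the bound on $\alpha$.} Let $G_l=\sum_kg_kP_lU_kP_l$. Integration by parts gives $\alpha=\sum_l\E\la\nabla^2u(g),G_l\ra$.
We have $\sum_k(P_lU_kP_l)^2\preceq q_l^2P_l$ and $(x-R)_+^2\ls e^{R(x-R)}$. Hence Lemma \ref{tropp} yields
$$
\E\|(G_l-Rq_lP_l)_+\|^2\ls|I_l|q_l^2e^{-R^2/2}.
$$
Now use $G_l\preceq Rq_lP_l+(G_l-Rq_lP_l)_+$, the positivity of $\nabla^2u$, and the fact that different $l$ occupy disjoint blocks. By (\ref{blocks}),
$\alpha\ls KR\|H\|+Ke^{-R^2/4}(\E\|\nabla^2u\|^2)^{1/2}$. Therefore
\begin{equation}\label{alpha}
3\alpha\ls\delta+K\big(R^2\|H\|^2+e^{-R^2/2}\,\E\|\nabla^2u\|^2\big).
\end{equation}

\emph{Step 2: triangular matrices.} For $x$ in the range of $P_l$, let $Y(x)$ be the matrix obtained from $\sum_ax_aU_a$ by keeping only the entries
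$(i,k)$ with $i,k$ retained and $l(i)>\max(l,l(k))$. Let $Z(x)=Y(x)+Y(x)^{\top}$. The two summands have disjoint supports, so $Z(x)$ is also
$\sum_ax_aU_a$ with some entries erased. Thus $\|Z(x)\|\ls q_l|x|$. Choose an orthonormal basis $(x_a)_{a\in I_l}$ of the range of $P_l$ for which the
matrices $Z_a=Z(x_a)$, $a\in I_l$, are mutually orthogonal. Put
$$
Y_a=Y(x_a),\qquad s_a=\big(\|Z_a\|^2+\delta^2p_{l(a)}^2\big)^{1/2}.
$$
Then $\sum_a\|Y_a\|^2=\beta$, $\sum_a\|Z_a\|^2=2\beta$ and $\sum_as_a^2\ls2\beta+\delta^2$.

For a unit vector $y$ and $j\gs1$,
$$
\sum_{a\in I_l}|Y_a^{\top}P_{l+j}y|^2\ls\Big\|\sum_{i\in I_{l+j}}y_iU_i\Big\|^2\ls\eta^{2j}p_l^2|P_{l+j}y|^2.
$$
Indeed, the left side does not depend on the basis $(x_a)$, and in the coordinate basis it is a sum of squares of some entries of $\sum_{i\in I_{l+j}}y_iU_i$.
Since $Y_a^{\top}y=\sum_{j\gs1}Y_a^{\top}P_{l(a)+j}y$, Minkowski's inequality gives
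$(\sum_ap_{l(a)}^{-2}|Y_a^{\top}y|^2)^{1/2}\ls2\eta$. Hence $\sum_as_a^{-2}Y_aY_a^{\top}\preceq4\delta^2I$, and so
\begin{equation}\label{pairs}
\sum_{a,b}s_a^{-2}\|Y_bY_a\|^2\ls4\delta^2,\qquad\sum_{a,b}s_a^{-2}\|Y_b^{\top}Y_a\|^2\ls4\delta^2.
\end{equation}
As $\|Y_b^{\top}Y_a\|=\|Y_a^{\top}Y_b\|$, the second bound also holds with the weight $s_b^{-2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{yy}
\Big\|\sum_as_a^{-1}Y_aY_a^{\top}\Big\|^2=\sum_{a,b}\frac{\|Y_b^{\top}Y_a\|^2}{s_as_b}\ls4\delta^2.
\end{equation}

\emph{Step 3: the gain from symmetry.} Consider the $4$-tensor $\Theta=\sum_as_a^{-1}Z_a\otimes Z_a$. Its symmetrization $\Theta^s$ is an average over
the three pairings of four indices, so
$$
3\|\Theta^s\|^2=\sum_{a,b}\frac{\la Z_a,Z_b\ra^2}{s_as_b}+2\sum_{a,b}\frac{\tr(Z_aZ_bZ_aZ_b)}{s_as_b}.
$$
In the first sum the pairs with $l(a)=l(b)$ contribute at most $2\beta$. Bessel's inequality gives
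$\sum_{b\in I_l}\la Z_a,Z_b\ra^2/s_b\ls q_l\|Z_a\|^2$. By (\ref{blocks}) the other pairs therefore contribute at most
$$
2\sum_a\|Z_a\|\sum_{j\gs1}q_{l(a)+j}\ls4\eta\sum_a\|Z_a\|p_{l(a)}\ls4\delta^2.
$$
In the second sum substitute $Z=Y+Y^{\top}$, which produces sixteen words. The matrices $Y_a$ are strictly triangular with respect to the labels.
So the word without transposes and the word with four transposes have zero trace. After a cyclic shift, and possibly an exchange of $a$ and $b$,
each of the other fourteen is one of
$$
(Y_b^{\top}Y_a)(Y_bY_a),\quad(Y_b^{\top}Y_a)(Y_b^{\top}Y_a),\quad(Y_b^{\top}Y_a)(Y_aY_b)^{\top},\quad(Y_aY_b)(Y_bY_a)^{\top}.
$$
In each case (\ref{pairs}) applies to one factor with the weight $s_a^{-2}$ and to the other with the weight $s_b^{-2}$.
By the Cauchy--Schwarz inequality each word contributes at most $4\delta^2$. Thus
\begin{equation}\label{sym}
3\|\Theta^s\|^2\ls\theta^2,\qquad\mbox{where }\theta=(2\beta+116\delta^2)^{1/2}.
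\end{equation}

\emph{Step 4: the bound on $\beta$.} For $\lambda>0$ let $\xi_a=\lambda s_ax_a-2Y_ag$. By convexity and integration by parts,
\begin{align*}
0&\ls\sum_a\frac{\E\la\nabla^2u(g)\xi_a,\xi_a\ra}{\lambda s_a}\\
&=\lambda\sum_as_a\la Hx_a,x_a\ra-4\beta+\frac1\lambda\Big(\la W,\Theta\ra+4\Big\la H,\sum_as_a^{-1}Y_aY_a^{\top}\Big\ra\Big).
\end{align*}
Since $W$ is symmetric, $\la W,\Theta\ra=\la W,\Theta^s\ra$. By (\ref{yy}), (\ref{sym}) and the inequality $8\delta\ls\theta$,
$$
4\beta\ls\lambda\theta\|H\|+\lambda^{-1}\theta\big(\|W\|/\sqrt3+\|H\|\big).
$$
The best choice of $\lambda$ gives $4\beta^2/\theta^2\ls\|H\|\|W\|/\sqrt3+\|H\|^2$. The left side is at least $2\beta-116\delta^2$, so
$$
3\beta\ls\tfrac{\sqrt3}{2}\|H\|\|W\|+\tfrac32\|H\|^2+174\delta^2.
$$
Insert this and (\ref{alpha}) into (\ref{split}). The lemma follows because $\frac{\sqrt3}{2}<0.9\,(1-4\delta-174\delta^2)$.
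\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Assume $\sigma=1$. Let $B$ be a standard Brownian motion in $\R^n$, and for $t\in[0,1)$ put
$$
u_t(x)=\E f(x+\sqrt{1-t}\,g),\qquad\phi(t)=\sum_{k\gs2}k(k-1)v_kt^{k-2}.
$$
The functions $u_t$ are smooth and convex, and the chaos expansion gives $\E\|\nabla^{2+j}u_t(B_t)\|^2=\phi^{(j)}(t)$.
The function $\phi$ is nondecreasing, $\phi(0)=\|H\|^2\in(0,1]$ and $\int_0^1\phi=1$. In particular $\phi(1/2)\ls2$.

Let $L=\log(4/\phi(0))>1$ and $t\ls1/4$. Conditionally on $B_t$, apply Lemma \ref{three} with $R^2=2L$ to
$u(x)=u_{1/2}(B_t+\sqrt{1/2-t}\,x)$. Its mean derivatives are $\E\nabla^ku(g)=(1/2-t)^{k/2}\nabla^ku_t(B_t)$.
We take expectations and use the Cauchy--Schwarz inequality and the bound $e^{-L}\phi(1/2)\ls\phi(t)$. This gives
$$
\phi'\ls0.9\sqrt{\phi\phi''}+K_1L\phi\qquad\mbox{on }[0,1/4].
$$
Let $y=\phi'/\phi$. Wherever $y\gs20K_1L$ we have $0.95\,y\ls0.9\sqrt{y'+y^2}$, and hence $y'\gs y^2/10$.
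Suppose that $y(t)>\max(20K_1L,80)$ for some $t\ls1/8$. From then on $1/y$ decreases at a rate of at least $1/10$, so it reaches zero before time $1/4$.
This is impossible. Therefore $y\ls K_2L$ on $[0,1/8]$, with a universal $K_2\gs4$. For $t_0=1/(2K_2)$ we obtain
$\phi(t_0)\ls\phi(0)e^{L/2}=4e^{-L/2}$. By (\ref{hermite}), for every $z>0$,
$$
V\ls t_0^{-z}\phi(t_0)+1/z.
$$
The choice $z=L/(4\log(1/t_0))$ gives $V\ls K/L$.
\end{proof}

We record the following consequence:
\begin{equation}\label{upper1}
\sigma\ls1\quad\Longrightarrow\quad V\ls K/\log(2/\|H\|).
\end{equation}
If $\sigma^2\gs\|H\|$ it follows from Proposition \ref{upper}. Otherwise $V\ls\sigma^2\ls\|H\|$.

\section{The lower bound}\label{sect4}

We observe some coordinates of $g'$ through strong noise, and correct $g$ so that it becomes independent of the observation.
Then we put the observation in place of the corresponding coordinates. The result is a standard Gaussian vector, so by the optimality of $\nabla f$ it cannot be more correlated with
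$\tau$ than $g$ is. The correction is made with F\"ollmer's drift, as in Lehec's proof \cite{Leh} of Talagrand's transport inequality.
At a single noise level its cost is as large as the gain. The point is that the corrections made at successive levels are orthogonal.
Over $N$ levels the gain grows like $N$ and the cost only like $\sqrt N$.

\begin{proof}[Proof of Theorem \ref{direction}]
Subtracting a linear function from $f$, we may assume $\E\tau=0$. Choose coordinates in which $A=\mathrm{diag}(a_i)$, and let $c_i=\E\tau_ig_i'$.
Changing the signs of some $g_i'$, we may assume $c_i\gs0$. Recall that $H_{ii}=\E\tau_ig_i\gs0$. Rounding each positive $a_i$ up to a power of two
does not decrease the left side of the inequality, and at most doubles the right side. So it is enough to prove
\begin{equation}\label{goal}
N\sum_ia_ic_i\ls2^{N+1}\sum_ia_iH_{ii}+\tfrac{4}{\sqrt3}\sqrt N\,\sigma\|A\|
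\end{equation}
when each $a_i$ is zero or an integer power of two.
\smallskip

\emph{Step 1: the observations.} For $j\in\Z$ define
$$
S_j=\{i:\;2^ja_i\gs2^{-N}\},\qquad\eta_{ij}=\min(2^ja_i,1/2)\,1_{\{i\in S_j\}}.
$$
If $a_i>0$, the nondecreasing sequence $(\eta_{ij})_j$ jumps at exactly $N$ values of $j$, and $\eta_{ij}=2^ja_i$ at each of them. Hence
\begin{equation}\label{sums}
\sum_j2^{-j}\eta_{ij}\gs Na_i,\qquad\sum_{j:\,i\in S_j}2^{-j}=2^{N+1}a_i,\qquad\sum_j4^{-j}(\eta_{ij}^2-\eta_{i,j-1}^2)\ls Na_i^2.
\end{equation}
Let $\omega,\omega'$ be standard Brownian bridges in $\R^n$, independent of each other and of $(g,g')$. Then $B_t=tg+\omega_t$ and $B'_t=tg'+\omega'_t$
are standard Brownian motions. Let $\xi_j$ be the collection of the variables $B'_i(\eta_{il}^2)$ with $i\ls n$ and $l\ls j$.
It contains finitely many distinct variables. It is trivial for very negative $j$, and does not change for large $j$.

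Write $I$ for mutual information. By the Markov property, $I(g';\xi_j)=-\frac12\sum_i\log(1-\eta_{ij}^2)$. Given $g'$, the observations are
independent of $g$, so $I((g,g');\xi_j)=I(g';\xi_j)$. The chain rule and the bound $\eta_{ij}\ls1/2$ give
\begin{align}
I(g;\xi_j)-I(g;\xi_{j-1})&=I(g;\xi_j\,|\,\xi_{j-1})\ls I((g,g');\xi_j\,|\,\xi_{j-1})\nonumber\\
&=I(g';\xi_j)-I(g';\xi_{j-1})\ls\tfrac23\sum_i(\eta_{ij}^2-\eta_{i,j-1}^2).\label{info}
\end{align}

\emph{Step 2: the corrections.} Define
$$
b^j_t=\E\Big(\frac{g-B_t}{1-t}\,\Big|\,\xi_j,\;B_s,\,s\ls t\Big),
$$
and write $\|b\|_*^2=\E\int_0^1|b_t|^2dt$. Apply Lemma \ref{follmer} conditionally on $\xi_j$. It shows that $g-\int_0^1b^j_t\,dt$ is a standard
Gaussian vector independent of $\xi_j$, and that $\|b^j\|_*^2=2I(g;\xi_j)$. In particular $b^j=0$ for very negative $j$.
For each fixed $t$ the sequence $(b^j_t)_j$ is a martingale. By (\ref{info}) its increments $\Delta^j=b^j-b^{j-1}$ satisfy
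\begin{equation}\label{incr}
\|\Delta^j\|_*^2=\|b^j\|_*^2-\|b^{j-1}\|_*^2\ls\tfrac43\sum_i(\eta_{ij}^2-\eta_{i,j-1}^2).
\end{equation}

\emph{Step 3: the comparison.} Define the vector $g^j$ by
$$
g^j_i=B'_i(\eta_{ij}^2)/\eta_{ij}\quad(i\in S_j),\qquad g^j_i=g_i-\int_0^1b^j_{t,i}\,dt\quad(i\notin S_j).
$$
The first group of coordinates is standard Gaussian and determined by $\xi_j$. The second is standard Gaussian and independent of $\xi_j$.
So $g^j$ has the law of $g$, and by convexity
$$
\E\la\tau,g^j-g\ra\ls\E f(g^j)-\E f(g)=0.
$$
For $i\in S_j$ we have $\E\tau_ig^j_i=\eta_{ij}c_i$. If $Q_j$ is the projection onto the coordinates outside $S_j$, the last inequality reads
$$
\sum_{i\in S_j}(\eta_{ij}c_i-H_{ii})\ls\E\int_0^1\la\tau,Q_jb^j_t\ra\,dt.
$$
Multiply by $2^{-j}$ and sum over $j$. By (\ref{sums}) and the Cauchy--Schwarz inequality,
$$
N\sum_ia_ic_i-2^{N+1}\sum_ia_iH_{ii}\ls\sigma\Big\|\sum_j2^{-j}Q_jb^j\Big\|_*=\sigma\Big\|\sum_lD_l\Delta^l\Big\|_*,
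$$
where $D_l=\sum_{j\gs l}2^{-j}Q_j$. These matrices are deterministic and $\|D_l\|_{op}\ls2^{1-l}$. For each $t$ the vectors $D_l\Delta^l_t$ are
therefore martingale differences, and so they are orthogonal. By (\ref{incr}) and (\ref{sums}),
$$
\Big\|\sum_lD_l\Delta^l\Big\|_*^2\ls\sum_l4^{1-l}\|\Delta^l\|_*^2\ls\tfrac{16}{3}N\|A\|^2.
$$
This proves (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{transport}]
We know that $0<\|H\|\ls\kappa\ls\sigma$, so the upper bound follows from Proposition \ref{upper}. For the lower bound take any coupling for which
$M=\E\,\tau\otimes g'$ is positive semidefinite and nonzero, and apply Theorem \ref{direction} with $A=M/\|M\|$. Then
$\E\la A\tau,g'\ra=\|M\|$ and $\E\la A\tau,g\ra\ls\|H\|$. Taking the supremum over the couplings, we get
$$
\kappa\ls2^{N+2}\|H\|+5\sigma/\sqrt N.
$$
With $N=\lceil100\sigma^2/\kappa^2\rceil$ this gives $\|H\|\gs2^{-N-3}\kappa$. It remains to use $V\gs\frac12\|H\|^2$.
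\end{proof}

Together with (\ref{upper1}), this shows that
\begin{equation}\label{both}
\sigma\ls1\quad\Longrightarrow\quad\exp(-K/\kappa^2)\ls V\ls K/\log(2/\kappa).
\end{equation}

\section{The majorizing measure form}\label{sect5}

It remains to express $\kappa$ through the measures of balls. Sharp estimates of $F(\nu)$ by a rate--distortion integral are due to Liu \cite{Liu}.
We only need a rough comparison, which follows from Theorem \ref{mmt}.

\begin{lema}\label{compare}
Let $A$ be symmetric with $\|A\|\ls1$, and let $\nu$ be a finitely supported probability measure on the ellipsoid $\{Ax:|x|\ls1\}$.
Then $F=F(\nu)$ and $\ccM=\ccM_d(\nu,\nu)$ satisfy $F\ls K\ccM^{1/3}$ and $\ccM\ls KF^{1/3}$.
\end{lema}

\begin{proof}
The ellipsoid has diameter at most $2$, and $|\la y,g'\ra|\ls|Ag'|$ on it. So $F\ls1$, every subset has width at most $1$, and $\ccM\ls K$.
Both quantities vanish exactly when $\nu$ is a point mass, and we exclude this case. Let $p\in(0,1)$.

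Let $S$ be the set of points $y$ of the support with $\ccM_d(\nu,\delta_y)\ls\ccM/p$. Then $\nu(S)\gs1-p$. Move the mass of $\nu$ to the nearest points of $S$.
For $y\in S$ the new measure gives $B_d(y,2\va)$ a mass of at least $\nu(B_d(y,\va))$, so $w(S)\ls K\ccM/p$ by Theorem \ref{mmt}. Fix $y_0\in S$.
For any coupling,
$$
\E\la y,g'\ra=\E\la y-y_0,g'\ra\ls w(S)+2\E|Ag'|1_{\{y\notin S\}}\ls K\ccM/p+2\sqrt p.
$$
If $\ccM<1$, take $p=\ccM^{2/3}$. If $\ccM\gs1$, the first claim is trivial.

Next take $\psi$ from Lemma \ref{kant}. For each $y$ in the support $\E(\la y,g\ra-\psi(y))\ls0$, so $\psi\gs0$. Split the support into
$S_1=\{\psi\ls F/p\}$ and its complement $S_2$. Then $w(S_1)\ls F/p$ and $\nu(S_2)\ls p$. If $S_i$ is nonempty, then $\nu\gs\nu(S_i)\,\nu(\cdot|S_i)$,
and Theorem \ref{mmt} gives
$$
\int_{S_i}\ccM_d(\nu,\delta_y)\,\nu(dy)\ls\nu(S_i)\Big(Kw(S_i)+2\sqrt{\log_2(1/\nu(S_i))}\Big).
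$$
Since $x\sqrt{\log_2(1/x)}\ls K\sqrt{\min(x,1-x)}$ on $(0,1]$, we get $\ccM\ls K(F/p+\sqrt p)$. If $F<1$, take $p=F^{2/3}$.
If $F=1$, the second claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $f(x)=\max_{t\in T}(\la t,x\ra+m(t))$. Then $\sigma\ls1$, $|\E\tau|^2=\bar C$ and $\Var\max X=\bar C+V$.
Put $A=(\E\,\tau\otimes\tau)^{1/2}$ and let $\nu$ be the law of $A\tau$. We have $\|A\|\ls1$ and $\rho_\mu(s,t)=|A(s-t)|$, so $\ccM=\ccM_d(\nu,\nu)$.

The number $F(\nu)$ is the supremum of $\tr(AM)$ over all the matrices $M=\E\,\tau\otimes g'$. Thus $F(\nu)\ls\kappa$.
If $M$ is positive semidefinite, then (\ref{bessel}) and the operator monotonicity of the square root give $M\preceq A$, whence $\tr(AM)\gs\|M\|^2$.
So $\kappa^2\ls F(\nu)\ls\kappa$, and Lemma \ref{compare} yields
$$
K^{-1}\ccM^3\ls\kappa\ls\min(1,K\ccM^{1/6}).
$$
The theorem now follows from (\ref{both}).
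\end{proof}

\section{Hilbert--Schmidt images of the index set}\label{sect6}

Here we prove Theorem \ref{junta}. As before $f(g)=\max X$.

\begin{proof}[Proof that (ii) implies (i)]
Suppose that $h(\delta)>c>0$ for all $\delta>0$. Put $N=\lceil100/c^2\rceil$, $c'=2^{-N-3}c$ and $\va=c'^2/8$. Let $k\gs1$ be given by (ii),
and fix $\delta<c'/(2\sqrt k)$. Choose $T\in\ccT$ and $A$ with $\|A\|\ls1$, $\|A\|_{op}\ls\delta$ and $w(AT)>c$. Replacing $A$ by $(A^{\top}A)^{1/2}$,
we may assume that $A$ is positive semidefinite.

Let $\mu$ be the law of a maximizer of $\la At,g'\ra$ over $T$, mixed with a small multiple of the uniform measure. Then $\mu$ has full support, and some
coupling of $\tau\sim\mu$ with $g'$ still satisfies $\E\la A\tau,g'\ra>c$. By Lemma \ref{kant} there is a mean $m$ for which $\mu$ is the distribution of the
argument maximum of $X$. For this process Theorem \ref{direction} gives $\tr(AH)\gs c'$.

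Let $P$ be the projection from (ii). The second chaos component of $\E(f(g)|Pg)$ corresponds to the matrix $PHP$, so $\|H-PHP\|^2\ls2\va$.
Since $\|H\|\ls1$ and $\|PAP\|\ls\delta\sqrt k$,
$$
c'\ls\tr(AH)\ls\sqrt{2\va}+\delta\sqrt k<c',
$$
which is a contradiction.
\end{proof}

\begin{proof}[Proof that (i) implies (ii)]
Fix $\va\in(0,1)$. By (i) and (\ref{upper1}) there is $\delta\in(0,\sqrt\va\,]$ such that $V\ls\va$ for every convex function with $\sigma\ls1$ and $\|H\|^2\ls h(\delta)$.
Define an increasing sequence by
$$
k_0=1,\qquad k_{j+1}=\big\lceil\delta^{-2}\va^{-k_j/2}e^{k_j/(2\va)}\big\rceil.
$$
Given $T$ and $m$, choose coordinates in which $\E\,\tau\otimes\tau$ is diagonal, with entries $\lambda_1\gs\lambda_2\gs\dots$, and put $\lambda_i=0$ for $i>n$.
Then $\sum\lambda_i\ls1$ and $\lambda_i\ls1/i$. For some $j\ls1/\va$ the sum of the $\lambda_i$ over $k_j<i\ls k_{j+1}$ is at most $\va$.
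Write $k=k_j$ and $g=(x,y,z)$, where $x$ holds the coordinates up to $k_j$, $y$ those from $k_j+1$ to $k_{j+1}$, and $z$ the rest. The last two groups may be empty.
Define
$$
f_x(z)=\E_{x',y'}f(\sqrt{1-\va}\,x+\sqrt\va\,x',y',z),
$$
where $x',y'$ are independent standard Gaussian vectors. This operation deletes the Hermite terms that involve $y$. It multiplies each of the others by
$(1-\va)^{r/2}$, where $r$ is its degree in $x$. Hence
$$
\E(f(g)-f_x(z))^2\ls\E|\nabla_yf|^2+\va\,\E|\nabla_xf|^2\ls2\va.
$$

Fix $x$ with $|x|^2\ls k/\va$. The law of $\sqrt{1-\va}\,x+\sqrt\va\,x'$ has a density of at most $\va^{-k/2}e^{|x|^2/2}$ with respect to the standard Gaussian measure.
By Jensen's inequality,
$$
\E_z\,\nabla f_x\otimes\nabla f_x\preceq\va^{-k/2}e^{k/(2\va)}k_{j+1}^{-1}I\preceq\delta^2I.
$$
So $|\E_z\nabla f_x|\ls\delta$. By (\ref{bessel}) the matrix $H_x=\E_z\nabla f_x\otimes z$ satisfies $\|H_x\|_{op}\ls\delta$ and $\|H_x\|\ls1$.
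The function $f_x$ is convex, and its gradient lies in the projection of the convex hull of $T$ onto the $z$ coordinates. Extending $H_x$ by zero to $\R^n$, we get
$$
\|H_x\|^2=\E_z\la H_x\nabla f_x,z\ra\ls w(H_xT)\ls h(\delta).
$$
Therefore $\Var_zf_x\ls\delta^2+\va\ls2\va$. The other values of $x$ have probability at most $\va$, and for them $\Var_zf_x\ls1$.
Altogether
$$
\E\Var(f(g)\,|\,x)\ls(\sqrt{2\va}+\sqrt{3\va})^2\ls10\va.
$$
The dimension of $x$ is at most $k_{\lfloor1/\va\rfloor}$, which depends neither on $T$ nor on $m$.
\end{proof}

\section{The comparison principle}\label{sect7}

The Brenier map depends on its target in a delicate way, whereas $\kappa(\mu)$ is a supremum of simple expressions over couplings.
So Theorem \ref{transport} lets us compare processes whose maxima have no evident relation to each other.

\begin{coro}
For each $j$ let $\mu_j$ and $\mu_j'$ be probability measures on the unit ball of $\R^{n_j}$, and suppose that $V(\mu_j)\to0$.
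Then $V(\mu_j')\to0$ in each of the following cases:
\begin{enumerate}
\item[(a)] $W_2(\mu_j,\mu_j')\to0$;
\item[(b)] $\mu_j'$ is the image of $\mu_j$ under a linear contraction;
\item[(c)] $\mu_j'\ls L\mu_j$ for a fixed $L$;
\item[(d)] $\mu_j'$ is dominated by $\mu_j$ in the convex order.
\end{enumerate}
\end{coro}

\begin{proof}
By (\ref{both}) it is enough to compare the values of $\kappa$. We drop the index $j$, and couple $\tau'\sim\mu'$ with $g'$ in any way.

In case (a), glue this coupling with an optimal coupling of $\tau'$ and $\tau\sim\mu$. By (\ref{bessel}),
$\|\E(\tau-\tau')\otimes g'\|\ls W_2(\mu,\mu')$, so $\kappa(\mu')\ls\kappa(\mu)+W_2(\mu,\mu')$.

In case (b) we can write $\tau'=D\tau$ with $\|D\|_{op}\ls1$, so $\kappa(\mu')\ls\kappa(\mu)$.

In case (c) write $\mu=L^{-1}\mu'+(1-L^{-1})\mu''$, and couple $\mu''$ with the Gaussian vector independently. This gives $\kappa(\mu')\ls L\kappa(\mu)$.

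In case (d), Strassen's theorem \cite{Str} provides $\tau\sim\mu$ with $\E(\tau|\tau')=\tau'$. Take $\tau$ conditionally independent of $g'$ given $\tau'$.
Then $\E\,\tau\otimes g'=\E\,\tau'\otimes g'$, so $\kappa(\mu')\ls\kappa(\mu)$.
\end{proof}

\end{document}
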